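# The exact equivalence class of a noisy Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose every variable of a Gaussian graphical model is observed with independent noise of unknown variance. Katiyar, Hoffmann and Caramanis showed that a tree can then be identified exactly up to exchanging leaves with their neighbors. We ask what replaces this class for an arbitrary graph. We prove that two graphs generate the same observed covariance matrices, up to closure, if and only if they differ by a relabeling inside explicit clusters of nodes. This can be checked in time $\mathcal O(n^3)$. For graphs of girth at least five we prove more: for every parameter value and every noise level, the true graph is a sparsest explanation among all graphs, and every other sparsest explanation is a leaf exchange. The girth bound is optimal.

## 1 Introduction

The graph of a Gaussian vector with covariance $\Sigma$ is the off-diagonal support of $\Sigma^{-1}$. Independent measurement noise replaces $\Sigma$ by $\Sigma+D$, where $D$ is an unknown non-negative diagonal matrix. Different graphs may then account for the same observations.

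For trees, Katiyar, Hoffmann and Caramanis [1] determined the ambiguity exactly: a leaf can trade places with its neighbor, and nothing else can happen. For general graphs, Zahin et al. [2] recover the graph up to leaf exchanges and changes inside biconnected components. That class is very large, since it contains all biconnected graphs on the node set as soon as it contains one. Our question is which graphs are truly indistinguishable.

**Contributions of this paper.**

- **An ambiguity beyond leaves (Theorem 1).** We partition the nodes of any graph into clusters within which labels cannot be identified. Nontrivial clusters occur even in biconnected graphs.
- **The exact class, for every graph (Theorem 2).** No other pairs of graphs have the same noisy model. In particular, indistinguishable graphs are isomorphic.
- **Identifiability at every parameter value (Theorem 3).** The positive theorem of [1] compares a true tree with a competing tree. We allow any true graph without cycles of length 3 or 4, and any competing graph with no more edges. There is no assumption on degrees, faithfulness or noise level. Both excluded cycles give counterexamples.
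- **Side information (Theorem 4).** The three identifiability conditions of [1] remain valid in the setting of Theorem 3.
- **An $\mathcal O(n^3)$ test** of whether two graphs are indistinguishable (Section 5).

As in [1], all results concern the exact covariance matrix.

### Related Work

Casanellas, Garrote-López and Zwiernik [3] derive the tree theorem from the theory of latent trees and extend it to other distributions. Tandon, Han and Tan [4] study its finite-sample version. Both works are confined to trees.

The closest work is [2]. It shows that every noisy model has an explanation within the class described above, and it gives an algorithm that recovers that class. It does not determine which members of the class have the same model. More recently, Mingelgrin and Wang [5] control false discoveries given a bound on the noise, and Leonelli [6] describes the edges created by perturbing variances.

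Several of our tools have earlier sources.

- The leaf exchange and the three side conditions come from [1].
- Draisma, Kuhnt and Zwiernik [7] described the linear symmetries of a noiseless graphical model through inclusions of neighborhoods. Theorem 1 uses these symmetries.
- Subtracting a diagonal from a matrix with an entrywise non-negative inverse is a classical device in the Frisch problem; see [8].
- The count in Lemma 4 is a form of Tanner's tree bound [9]. Zeng et al. [10] use a related support argument for quantum graph states without cycles of length 3 or 4. Bouchet's theorem on locally equivalent trees [11] is a binary analogue of the tree case.

## 2 Problem Statement

Let $\Sigma^*\succ0$ be indexed by a set $V$ of $n$ nodes, with precision matrix $\Omega^*=(\Sigma^*)^{-1}$ and graph $G^*$. Let $\mathcal D$ be the set of non-negative diagonal matrices. We observe
$$\Sigma^o=\Sigma^*+D^*,\qquad D^*\in\mathcal D .$$
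A *decomposition* is any expression $\Sigma^o=\Sigma'+D'$ with $\Sigma'\succ0$ and $D'\in\mathcal D$. Its graph is the graph of $\Sigma'$.

A matrix is *supported on* $G$ if it vanishes at all pairs of distinct non-adjacent nodes. The *noisy model* of $G$ is
$$\mathcal M(G)=\{\Omega^{-1}+D:\ \Omega\succ0\text{ supported on }G,\ D\in\mathcal D\}.$$
We write $\overline{\mathcal M}(G)$ for its Euclidean closure. We call $G$ and $H$ *indistinguishable* if $\overline{\mathcal M}(G)=\overline{\mathcal M}(H)$. The relation must be two-sided, because the complete graph explains every observation. We take closures because finitely many samples cannot separate a model from its limit points.

### Notation

$N(v)$ is the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $d(v)=|N(v)|$. A node is *simplicial* if its neighbors are pairwise adjacent. Distinct nodes $u,v$ are *twins* if $N[u]=N[v]$. The *girth* is the length of a shortest cycle, and is infinite for a forest. We write $M_{AB}$ for a submatrix and $e_v$ for a coordinate vector.

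## 3 Identifiability Result

For a node $u$ of a graph $G$, put
$$U(u)=\{w:\ N[u]\subseteq N[w]\}.$$

**Definition 1.** A node $v$ is **pendant**, with **anchor** $u$, if $N(v)=U(u)$. A **cluster** consists of a non-pendant node, its twins, and the pendant nodes anchored at it. The set $\mathcal T_G$ consists of the graphs obtained from $G$ by permuting labels within clusters.

We record three elementary facts.

1. Pendant nodes are simplicial. Indeed, $w,w'\in U(u)$ gives $w'\in N[u]\subseteq N[w]$.
2. A pendant node $v$ has no twin. A twin would lie in $N(v)=U(u)$, which would put $v$ itself in $U(u)=N(v)$.
3. Adjacent simplicial nodes are twins. Hence an anchor is never simplicial, and so never pendant.

Distinct nodes have the same set $U(\cdot)$ exactly when they are twins. Therefore the clusters partition $V$. Interchanging two twins, or two pendant nodes of one cluster, is an automorphism. So a member of $\mathcal T_G$ is determined by its set of pendant nodes, and
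$$|\mathcal T_G|=\prod_{\text{clusters }K}\binom{|K|}{p_K},$$
where $p_K$ is the number of pendant nodes in $K$.

In a triangle-free graph, the pendant nodes are the leaves whose neighbor has degree at least two. For a tree, $\mathcal T_G$ is therefore the class of [1].

### 3.1 Identifiability Results without Side Information

**Theorem 1.** (Negative Result: Relabeling within Clusters) *Let $G$ be any graph and let $H\in\mathcal T_G$. Let $A$ be the set of nodes pendant in $G$ but not in $H$, and $B$ the set of nodes pendant in $H$ but not in $G$. Suppose that $\Omega^*$ is supported on $G$, that $\det\Omega^*_{AB}\neq0$, and that $D^*_{bb}>0$ for all $b\in B$. Then $\Sigma^o\in\mathcal M(H)$.*

*The determinant condition holds for almost every $\Omega^*$ supported on $G$. If $G$ is triangle-free, it holds whenever $G$ is the graph of $\Sigma^*$.*

*Proof Outline.* We move the conditional variance of each pendant variable into the noise, which makes that variable a linear function of its neighbors. We then use the variables in $A$ as coordinates in place of those in $B$. The neighborhood inclusions ensure that no extra edge appears. Appendix A has the details.

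**Theorem 2.** (Positive Result: The Exact Equivalence Class) *For any two graphs $G,H$ on $V$, the following are equivalent.*

1. *$H\in\mathcal T_G$.*
2. *For almost every parameter pair $(\Omega,D)$ of either graph, $\Omega^{-1}+D$ lies in the noisy model of the other.*
3. *$\overline{\mathcal M}(G)=\overline{\mathcal M}(H)$.*

Thus, if $H\notin\mathcal T_G$, one of the two graphs has a nonempty open set of parameters whose observed covariances lie at positive distance from the model of the other. A graph without pendant nodes is indistinguishable only from itself.

*Proof Outline.* The substantial implication is from 3 to 1. Call an element of $\overline{\mathcal M}(G)$ *minimal* if no nonzero $D\in\mathcal D$ can be subtracted from it without leaving $\overline{\mathcal M}(G)$. This notion depends only on the closed model. The proof has three parts.

- (i) All minimal elements lie in the closure of an explicit family $\mathcal R(G)$.
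- (ii) A nonempty open set of parameters of $\mathcal R(G)$ gives minimal elements. Hence the model determines the polynomial equations of $\mathcal R(G)$.
- (iii) These equations determine $G$ up to $\mathcal T_G$.

Appendix B proves each part.

Theorem 2 compares whole models. Distinct models can still overlap, as Section 4 shows. In the absence of short cycles, a single observed matrix is enough to determine the class.

**Theorem 3.** (Positive Result: Every Parameter Value) *Suppose $G^*$ has girth at least five. Let $\Sigma^o=\Sigma'+D'$ be any decomposition, with graph $G'$.*

- *(a) $|E(G')|\ge|E(G^*)|$.*
- *(b) The following are equivalent: $|E(G')|=|E(G^*)|$; $G'$ has girth at least five; $G'\in\mathcal T_{G^*}$.*
- *(c) When these hold, $D'_{vv}=D^*_{vv}$ for every node $v$ of degree at least two in both graphs.*

In particular, if $G^*$ also has minimum degree at least two, the sparsest decomposition is unique and equals $(\Sigma^*,D^*)$.

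*Proof Outline.* Each column of $(\Sigma')^{-1}$ is a linear combination of columns of $\Omega^*$. Without short cycles, each cancellation in such a combination costs a new node of support. This gives (a). In the case of equality, we condition on a node whose variance is the same in both decompositions and use induction. If there is no such node, either a leaf exchange creates one, or the nodes of minimum degree contradict positive definiteness. The proof is in Appendix C.

### 3.2 Identifiability Results with Side Information

**Theorem 4.** (Exact Identifiability Conditions) *Suppose $G^*$ has girth at least five. Let $\Sigma^o=\Sigma'+D'$ be a decomposition whose graph $G'$ has at most $|E(G^*)|$ edges, and let $\Omega'=(\Sigma')^{-1}$. Each of the following implies $G'=G^*$.*

1. *$D'_{aa}<1/\Omega^*_{aa}$ for every leaf $a$ of $G^*$.*
2. *In both $\Omega^*$ and $\Omega'$, the diagonal entry of each leaf exceeds the absolute value of the other nonzero entry in its row.*
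3. *The smallest eigenvalue of $\Sigma'$ exceeds $D^*_{bb}$ for every neighbor $b$ of a leaf of $G^*$.*

*Proof.* Suppose $G'\ne G^*$, and put $\Delta_v=D^*_{vv}-D'_{vv}$. By Appendix C.3 and Lemma 6, $G^*$ has a leaf $a$ with neighbor $b$ such that $b$ is a leaf attached to $a$ in $G'$, and
$$\Delta_a=-\frac1{\Omega^*_{aa}},\qquad \Omega'_{bb}=\frac1{\Delta_b},\qquad \Omega'_{ab}=\frac{\Omega^*_{aa}}{\Delta_b\,\Omega^*_{ab}} .$$
The first identity contradicts condition 1. The other two give $|\Omega'_{ab}|/\Omega'_{bb}=\Omega^*_{aa}/|\Omega^*_{ab}|$, which contradicts condition 2. Finally, $\lambda_{\min}(\Sigma')\le1/\Omega'_{bb}=\Delta_b\le D^*_{bb}$ contradicts condition 3. ∎

## 4 Examples and Illustrations

### 4.1 Examples for Theorems 1 and 2

**Second-order Markov chain.** Let $n\ge5$, and join $i\neq j$ when $|i-j|\le2$. This graph has no leaves, but $N(1)=\{2,3\}=U(2)$, so node 1 is pendant. By symmetry, so is node $n$. The class has four members, obtained by optionally exchanging $1$ with $2$ and $n$ with $n-1$.

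**Complete graph minus an edge.** For $n\ge4$ there is one cluster, with two pendant nodes. The class has $\binom n2$ members, so the position of the missing edge is unidentifiable.

**Cycles and grids.** A cycle of length at least four has no simplicial node. Neither does a rectangular grid with at least two rows and two columns. Each is alone in its class.

All these graphs are biconnected, so for a fixed node set they fall into a single class of [2].

### 4.2 Sharpness of Theorem 3

**Length three.** The matrices
$$\Sigma^*=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix},\qquad \Sigma'=\begin{bmatrix}2&1&1\\1&1&1\\1&1&2\end{bmatrix}$$
differ in one diagonal entry. Their graphs are a triangle and a path.

**Length four.** Let $\Delta=\operatorname{diag}(10,10,10,-0.1)$ and
$$\Omega^*=\begin{bmatrix}0.9&1&0&-1\\1&1.9&1&0\\0&1&1.9&1\\-1&0&1&11\end{bmatrix},\qquad
\Omega'=\begin{bmatrix}0.11&0&-0.01&-2\\0&0.09&0.01&1\\-0.01&0.01&0.09&0\\-2&1&0&90\end{bmatrix}.$$
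All decimals are exact. The leading principal minors are $0.9,\ 0.71,\ 0.449,\ 3.619$ and $0.11,\ 0.0099,\ 0.000871,\ 0.03619$, so both matrices are positive definite. Multiplication gives $\Omega^*-\Omega'=\Omega^*\Delta\Omega'$. Therefore
$$(\Omega^*)^{-1}+\operatorname{diag}(10,10,10,0)=(\Omega')^{-1}+\operatorname{diag}(0,0,0,0.1).$$
The two graphs are different 4-cycles, each alone in its class.

A graph of girth below five has an induced cycle of length 3 or 4. Now consider graph families that contain the trees and are closed under relabeling and node deletion. Among them, the graphs of girth at least five form the unique largest family in which any two decompositions of the same $\Sigma^o$ have equivalent graphs.

## 5 Algorithm

The following procedure decides whether two given graphs $G$ and $H$ are indistinguishable.

1. In each graph, compute all sets $U(u)$ and mark the pendant nodes.
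2. Give a pendant node $v$ the key $N(v)$, and any other node $v$ the key $U(v)$. The clusters are the groups with equal keys.
3. Reject unless both graphs have the same clusters, with the same number of pendant nodes in each.
4. Choose any permutation that preserves each cluster and sends the pendant nodes of $G$ to those of $H$. Accept if and only if it maps $G$ to $H$.

Correctness follows from Theorem 2, since a member of $\mathcal T_G$ is determined by its pendant nodes. The procedure makes $\mathcal O(n^2)$ comparisons of subsets of $V$, so it runs in time $\mathcal O(n^3)$. We do not give an efficient algorithm for finding the sparsest decomposition of a given $\Sigma^o$.

## Appendix A: Proof of Theorem 1

### A.1 Reduced covariance matrices

Fix a maximal set $F$ of pairwise non-adjacent simplicial nodes of $G$, and let $C=V\setminus F$. For $v\in F$, the set $N(v)$ is a clique contained in $C$. By maximality, every simplicial node lies in $N[F]=\bigcup_{v\in F}N[v]$. By the facts following Definition 1, all pendant nodes lie in $F$ and all anchors lie in $C$.

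Consider pairs $(Q,\beta)$, where $Q$ is a positive definite $C\times C$ matrix and $\beta$ is an $F\times C$ matrix with rows $\beta_v$. Define
$$\Gamma(Q,\beta)=\Lambda Q^{-1}\Lambda^T,\qquad \Lambda=\begin{bmatrix}I_C\\ \beta\end{bmatrix}.$$
This matrix has rank $|C|$, and it determines its parameters:
$$Q=(\Gamma_{CC})^{-1},\qquad \beta=\Gamma_{FC}(\Gamma_{CC})^{-1}.\tag{1}$$
Let $\mathcal R(G)$ be the set of matrices $\Gamma(Q,\beta)$ with $Q$ and $\beta$ supported on $G$.

**Lemma 1.** *A matrix $\Sigma$ is positive definite with inverse supported on $G$ if and only if $\Sigma=\Gamma+\Psi$, where $\Gamma\in\mathcal R(G)$ and $\Psi$ is diagonal, positive on $F$ and zero on $C$.*

*Proof.* The matrix $\Gamma(Q,\beta)+\Psi$ is the covariance of a vector in which $X_C$ has precision $Q$ and $X_v=\beta_vX_C+\varepsilon_v$ for $v\in F$, with independent errors of variance $\Psi_{vv}$. Its inverse has quadratic form
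$$x_C^TQx_C+\sum_{v\in F}\frac{(x_v-\beta_vx_C)^2}{\Psi_{vv}} .$$
This form is positive definite. It is supported on $G$ because each $N[v]$ is a clique.

Conversely, let $\Omega\succ0$ be supported on $G$. Completing the square in each $x_v$, $v\in F$, puts it in this form with $\Psi_{vv}=1/\Omega_{vv}$ and $\beta_{vc}=-\Omega_{vc}/\Omega_{vv}$. The Schur complement $Q$ is positive definite and differs from $\Omega_{CC}$ only inside the cliques $N(v)$. ∎

### A.2 Changing coordinates

Let $\mu:A\to B$ be a bijection with $A\subseteq F$ and $B\subseteq C$. Let $\tau$ be the permutation that interchanges $v$ and $\mu(v)$ for each $v\in A$. Write $\Gamma^\tau$ for $\Gamma$ with rows and columns relabeled by $\tau$.

Let $L$ be the $C\times C$ identity matrix with row $\mu(v)$ replaced by $\beta_v$ for each $v\in A$. Then $\det L=\pm\det\beta_{AB}$. If $L$ is invertible and $M=L^{-1}$, then $\Gamma(Q,\beta)^\tau=\Gamma(\tilde Q,\tilde\beta)$, where
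$$\tilde Q=M^TQM,\qquad \tilde\beta_v=\begin{cases}\beta_vM,& v\in F\setminus A,\\ e_{\mu(v)}^TM,& v\in A.\end{cases}\tag{2}$$
To see this, permute the rows of $\Lambda$ by $\tau$. Its $C$-block becomes $L$, and multiplying on the right by $M$ restores the identity block.

### A.3 Completing the proof

Take $A$ and $B$ as in Theorem 1. Every cluster meets them in equally many nodes, so we can choose $\mu$ within clusters. Then $H=\tau G$, since both graphs belong to $\mathcal T_G$ and have the same pendant nodes. Also $N(v)=U(\mu(v))$ for $v\in A$.

Write $\Sigma^*=\Gamma(Q,\beta)+\Psi$ by Lemma 1. The condition $\det\Omega^*_{AB}\ne0$ says that $L$ is invertible. We have $L_{uw}=0$ unless $w\in U(u)$. The relation $w\in U(u)$ is reflexive and transitive, so this zero pattern is preserved by sums and products. As $M$ is a polynomial in $L$, it has the same pattern.

We check that the matrices in (2) are supported on $G$.

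- If $\tilde Q_{ww'}\ne0$, there are $u,u'$ with $w\in U(u)$, $w'\in U(u')$ and $u'\in N[u]$. Then $u'\in N[w]$, so $w\in N[u']\subseteq N[w']$.
- If $v\in F\setminus A$ and $\tilde\beta_{vw}\neq0$, then $w\in U(u)$ for some $u\in N(v)$. Hence $v\in N[w]$.
- If $v\in A$, the row $\tilde\beta_v$ is supported on $U(\mu(v))=N(v)$.

So $\Gamma^\tau\in\mathcal R(G)$. Equivalently, $\Gamma\in\mathcal R(H)$, where $\tau(F)$ plays the role of $F$. The diagonal matrix $\Sigma^o-\Gamma=\Psi+D^*$ is non-negative, and it is positive on $\tau(F)\subseteq F\cup B$. Lemma 1 gives $\Sigma^o\in\mathcal M(H)$.

Finally, the pairs $v\,\mu(v)$ are edges of $G$, so $\det\Omega^*_{AB}$ is a nonzero polynomial in the free entries of $\Omega^*$. If $G$ is triangle-free, the nodes of $A$ are leaves and this determinant is $\pm\prod_{v\in A}\Omega^*_{v\mu(v)}$. ∎

## Appendix B: Proof of Theorem 2

Since $H\in\mathcal T_G$ implies $G\in\mathcal T_H$, Theorem 1 shows that statement 1 implies statement 2. A set of full measure is dense, so statement 2 implies statement 3. It remains to derive statement 1 from statement 3.

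### B.1 Proof of Part (i): Locating the minimal elements

Lemma 1 gives
$$\overline{\mathcal M}(G)=\overline{\mathcal R}(G)+\mathcal D.\tag{3}$$
For the inclusion $\supseteq$, let $\Psi\to0$. For $\subseteq$, note that if a sum of two positive semidefinite sequences converges, both sequences are bounded and so have convergent subsequences.

By (3), every minimal element of $\overline{\mathcal M}(G)$ belongs to $\overline{\mathcal R}(G)$.

### B.2 Proof of Part (ii): An open family of minimal elements

The next lemma is standard. It will let us replace a limit of decompositions by an exact one.

**Lemma 2.** *Let $\varphi$ be a rational map defined on a nonempty open semialgebraic set $\mathcal K\subseteq\mathbb R^p$. There is a nonzero polynomial $f$ with the following property. If $Q,Q_m\in\mathcal K$, $f(Q)\neq0$ and $\varphi(Q_m)\to\varphi(Q)$, then there are $\hat Q_m\to Q$ with $\varphi(\hat Q_m)=\varphi(Q_m)$ for all large $m$.*

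*Proof.* Let $W$ be the real Zariski closure of $\varphi(\mathcal K)$. It is irreducible, and its dimension $r$ is the maximal rank of the Jacobian of $\varphi$. Its singular points form a proper algebraic subset, and near any other point $W$ is a smooth $r$-dimensional manifold [12, §§2.8, 3.3].

Choose a polynomial $g$ that vanishes on the singular points but not on all of $W$. Then $g\circ\varphi\not\equiv0$. Let $f$ be the product of the numerators of $g\circ\varphi$ and of a nonzero $r\times r$ minor of the Jacobian. Where $f(Q)\ne0$, the map $\varphi$ is a submersion into $W$. It therefore maps every neighborhood of $Q$ onto a neighborhood of $\varphi(Q)$ in $W$. ∎

**Lemma 3.** *For all $(Q,\beta)$ in a nonempty open subset of the pairs supported on $G$, the matrix $\Gamma(Q,\beta)$ is minimal in $\overline{\mathcal M}(G)$.*

*Proof.* Let $\mathcal K$ be the set of positive definite $C\times C$ matrices supported on $G$. For $Z\subseteq C$, let $\varphi_Z(Q)$ list all entries of $Q^{-1}$ except the diagonal entries indexed by $Z$. Let $f_Z$ be the polynomial from Lemma 2. We impose three conditions:

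- $Q$ is positive on every edge within $C$;
- $f_Z(Q)\ne0$ for every $Z\subseteq C$;
- $\beta$ is nonzero on every edge between $F$ and $C$.

They define a nonempty open set. Fix $(Q,\beta)$ in it, and suppose that $\Gamma=\Gamma(Q,\beta)$ is not minimal. By (3), there is a nonzero $D\in\mathcal D$ with $\Gamma-D\in\overline{\mathcal R}(G)$. Let $Z=\{a:D_{aa}>0\}$.

For $v\in F$, the vector $y=e_v-\sum_c\beta_{vc}e_c$ has support $N[v]$ and satisfies $\Gamma y=0$. Since $\Gamma-D\succeq0$, we get $y^TDy\le0$. Thus $Z$ is disjoint from $N[F]$. In particular $Z\subseteq C$.

Taking $C\times C$ blocks, we find $Q_m\in\mathcal K$ with $Q_m^{-1}\to Q^{-1}-D_{CC}$. Hence $\varphi_Z(Q_m)\to\varphi_Z(Q)$. Lemma 2 provides $\hat Q_m\to Q$ in $\mathcal K$ such that
$$D_m=\hat Q_m^{-1}-Q_m^{-1}$$
is diagonal and vanishes outside $Z$. Moreover, $D_m\to D_{CC}$. Fix $m$ so large that $D_m$ is positive on $Z$ and $\hat Q_m$ is positive on every edge within $C$.

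Since $\hat Q_m^{-1}-D_m\succ0$, the eigenvalues of $D_m\hat Q_m$ lie in $[0,1)$. Therefore
$$Q_m=(\hat Q_m^{-1}-D_m)^{-1}=\sum_{j\ge0}\hat Q_m(D_m\hat Q_m)^j,$$
and every term is entrywise non-negative.

Pick $a\in Z$. As $a\notin N[F]$, it is not simplicial and all its neighbors lie in $C$. Let $s,t$ be two non-adjacent neighbors of $a$. The term $j=1$ gives
$$(Q_m)_{st}\ge(\hat Q_m)_{sa}(D_m)_{aa}(\hat Q_m)_{at}>0 .$$
This contradicts $Q_m\in\mathcal K$. ∎

Now assume $\overline{\mathcal M}(G)=\overline{\mathcal M}(H)$. By Part (i) applied to $H$, the matrices of Lemma 3 lie in $\overline{\mathcal R}(H)$. So a polynomial that vanishes on $\mathcal R(H)$ vanishes at $\Gamma(Q,\beta)$ for an open set of parameters supported on $G$. Since $\Gamma$ is rational, the polynomial vanishes on all of $\mathcal R(G)$. By symmetry,
$$\text{the same polynomials vanish on }\mathcal R(G)\text{ and on }\mathcal R(H).\tag{4}$$

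### B.3 Proof of Part (iii): Recovering the graph

Let $F',C'$ be the sets chosen for $H$. Applying (4) to minors shows that the ranks $|C|$ and $|C'|$ agree. Hence $A=F\setminus F'$ and $B=F'\setminus F$ have the same size.

The polynomial $\det\Gamma_{C'C'}$ is nonzero on $\mathcal R(H)$. On $\mathcal R(G)$ it equals $(\det\beta_{AB})^2/\det Q$. By (4), $\det\beta_{AB}$ is not identically zero. So there is a bijection $\mu:A\to B$ with $\mu(v)\in N(v)$ for all $v\in A$. Here and below, neighborhoods are taken in $G$. Let $\tau$ be the corresponding permutation, and note that $\tau(F')=F$.

By (1), after clearing denominators, the zero pattern of the parameters of $\mathcal R(H)$ is expressed by polynomial equations in $\Gamma$. By (4), these equations also hold on $\mathcal R(G)$. After relabeling by $\tau$, we obtain:

> $(\ast)$ If $(Q,\beta)$ is supported on $G$ and $L$ is invertible, then the pair $(\tilde Q,\tilde\beta)$ in (2) is supported on $\tau H$.

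In $(\ast)$, row $\mu(v)$ of $L$ can be any vector supported on $N(v)$. The matrix $Q$ and the rows $\beta_v$ with $v\notin A$ can be chosen independently of $L$.

**First, $\tau H=G$.** Take $L=I$. Then $(\ast)$ shows that $\tau H$ contains the edges of $G$ within $C$, the edges of $G$ at $F\setminus A$, and the edges $v\,\mu(v)$.

Every remaining edge of $G$ has the form $vw$ with $v\in A$ and $w\in N(v)\setminus\{u\}$, where $u=\mu(v)$. Take
$$L=I+e_ue_w^T,\qquad M=I-e_ue_w^T.\tag{5}$$
Then $\tilde\beta_{vw}=-1$, so $vw$ is an edge of $\tau H$. Thus $G\subseteq\tau H$. The same argument with $G$ and $H$ interchanged gives $|E(H)|\le|E(G)|$. Hence $\tau H=G$.

**Second, $\tau$ preserves each cluster.** Let $v\in A$, $u=\mu(v)$ and $w\in N(v)\setminus\{u\}$. We claim that $N[u]\subseteq N[w]$. We have $u\in N[w]$ because $v$ is simplicial. Suppose that $c\in N(u)\setminus N[w]$.

- If $c\in C$, use (5) with $Q_{uc}\ne0$. Then $\tilde Q_{wc}=-Q_{uc}\ne0$.
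- If $c\in F\setminus A$, use (5) with $\beta_{cu}\ne0$. Then $\tilde\beta_{cw}=-\beta_{cu}\ne0$.
- If $c\in A$, let $u'=\mu(c)$. Since $c\notin N(w)$, we have $u'\neq w$ and $c\ne v$. So $u,u',w$ are distinct. Take $L=I+e_ue_w^T+e_{u'}e_u^T$. Then $\tilde\beta_{cw}=M_{u'w}=1$.

In each case $(\ast)$ makes $cw$ an edge of $\tau H=G$, a contradiction. This proves the claim, so $N(v)\subseteq U(u)$.

Also $U(u)\subseteq N[v]$, because $v\in N[u]$. If $U(u)=N(v)$, then $v$ is pendant with anchor $u$. Otherwise $v\in U(u)$, so $N[u]\subseteq N[v]$; as $v$ is simplicial, $u$ and $v$ are twins. In both cases $u$ and $v$ lie in one cluster. Therefore $H=\tau G\in\mathcal T_G$. ∎

## Appendix C: Proof of Theorem 3

Throughout, $\Sigma$ and $\Sigma'$ are positive definite, and $\Delta=\Sigma'-\Sigma$ is diagonal with entries $\Delta_v$ of any sign. Their inverses are $\Omega,\Omega'$ and their graphs are $G,H$. We assume that $G$ has girth at least five. The symbols $N,d$ refer to $G$, and $N',d'$ refer to $H$. Leaves and adjacency refer to $G$ unless stated otherwise.

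Call a node $t$ **exhausted** if $\Delta_t=-1/\Omega_{tt}$.

### C.1 Counting edges

**Lemma 4.** *Let $x\in\mathbb R^V$, $S=\operatorname{supp}x$ and $T=S\cup\operatorname{supp}(\Omega x)$. Every $v\in S$ satisfies $d(v)+1\le|T|$. If equality holds, call $v$ a **center**. A center $v$ has the following properties.*

- *(C1) There is no path $v,u,s$ with $u,s\in T$.*
- *(C2) Every $s\in T\setminus N[v]$ lies in $S$ and has exactly one common neighbor $u$ with $v$. Moreover $N[u]\cap T=\{v,s\}$, so $u\notin T$.*

*Proof.* The sets $N[u]\setminus\{v\}$, for $u\in N(v)$, are pairwise disjoint by the girth assumption. Each of them meets $T$. Indeed, if $u\notin T$, then $x_u=(\Omega x)_u=0$, so the term $\Omega_{uv}x_v$ must be canceled by another neighbor of $u$ in $S$. This proves the inequality.

If equality holds, $T$ consists of $v$ and exactly one node from each of these sets. When that node is not $u$, it lies in $S$. Both properties follow. ∎

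Put
$$P=\Sigma\Omega'=I-\Delta\Omega'.$$
Let $x^w$ be column $w$ of $P$, and let $S_w,T_w$ be its sets from Lemma 4. Since $\Omega P=\Omega'$, we have
$$x^w_t=-\Delta_t(\Omega x^w)_t\quad(t\ne w),\tag{6}$$
$$T_w=N'[w],\qquad S_w\setminus\{w\}=\{t\in N'(w):\Delta_t\ne0\}.\tag{7}$$

As $\det P\ne0$, there is a permutation $\pi$ with $P_{v,\pi(v)}\ne0$ for all $v$. Lemma 4 gives
$$d(v)\le d'(\pi(v))\quad\text{for all }v.\tag{8}$$
Summing over $v$ proves part (a).

If $|E(H)|=|E(G)|$, then (8) is an equality for every $v$. If in addition $\Delta_z=0$, then row $z$ of $P$ is $e_z^T$, so $\pi(z)=z$. In that case $d(z)=d'(z)$, and $z$ is a center of $x^z$.

### C.2 The case of equality

**Lemma 5.** *Let $R\subseteq S_w\setminus\{w\}$ be nonempty, with no edge of $G$ between $R$ and $S_w\setminus R$. Then $\Delta_t<0$ for some $t\in R$. If $R=\{t\}$, then $t$ is exhausted.*

*Proof.* Write $x=x^w$. By (6), $(\Omega_{RR}x_R)_t=-x_t/\Delta_t$ for $t\in R$. This gives the second claim. It also gives $0<x_R^T\Omega_{RR}x_R=-\sum_{t\in R}x_t^2/\Delta_t$, and hence the first. ∎

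The construction in the next lemma is the leaf exchange of [1].

**Lemma 6.** *Let $t$ be an exhausted leaf with neighbor $b$. Then $\Delta_b>0$ and $\Omega'e_b=\Omega e_t/(\Delta_b\Omega_{tb})$. The matrix*
$$\tilde\Sigma=\Sigma+\Delta_te_te_t^T+\Delta_be_be_b^T$$
*is positive definite, and its graph is $G$ with $t$ and $b$ interchanged. If $s$ is a leaf with neighbor $v$ and $s,v\notin\{t,b\}$, then $(\tilde\Sigma^{-1})_{ss}=\Omega_{ss}$.*

*Proof.* We have $\Sigma'\Omega e_t=e_t+\Delta\Omega e_t=\Delta_b\Omega_{tb}e_b$, and the left side is nonzero. This gives the formula for $\Omega'e_b$. Its $b$-th entry reads $\Omega'_{bb}=1/\Delta_b$, so $\Delta_b>0$.

Let $X\sim\mathcal N(0,\Sigma)$. Then $X_t=\gamma X_b+\varepsilon$, where $\gamma\ne0$ and $\varepsilon$ is independent of the other coordinates, with variance $1/\Omega_{tt}$. Marginalizing out $X_t$ changes only the $(b,b)$ entry of the remaining precision matrix, so those coordinates have graph $G-t$.

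Set $\tilde X_t=\gamma X_b$ and $\tilde X_b=X_b+\varepsilon'$, where $\varepsilon'$ is independent with variance $\Delta_b$. Leave the other coordinates unchanged. The covariance of $\tilde X$ is $\tilde\Sigma$. In its graph, $t$ takes the place of $b$ in $G-t$, and $b$ is attached to $t$ as a leaf.

Finally, $1/\Omega_{ss}=\Sigma_{ss}-\Sigma_{sv}^2/\Sigma_{vv}$, and none of these entries changes. ∎

**Proposition 1.** *Suppose $|E(H)|=|E(G)|$. Then every node $v$ with $\Delta_v\ne0$ and $d(v)\ge2$ is adjacent to an exhausted leaf.*

*Proof.* We use induction on $n$. The claim is vacuous for $n\le2$. If $G$ is disconnected, then $\Sigma$ and $\Sigma'$ are block diagonal along its components. By part (a), the edge counts agree in each block, and induction applies. So assume that $G$ is connected and $n\ge3$.

**Case 1: $\Delta_z=0$ for some $z$.**

Column $z$ is the same in $\Sigma$ and $\Sigma'$. Hence the two conditional covariance matrices given node $z$ differ by the restriction of $\Delta$. Their inverses are $\Omega$ and $\Omega'$ with row and column $z$ deleted. Their graphs $G-z$ and $H-z$ have equally many edges, because $d(z)=d'(z)$. So the proposition holds for this smaller pair, and the word "exhausted" has the same meaning for it.

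Write $x=x^z$, $S=S_z$ and $T=T_z$. Recall that $z$ is a center and $x_z=1$.

*Step 1: every node of $S\setminus N[z]$ is a leaf attached to a node of $N(z)$.* By (C2), each such node has exactly one neighbor in $N(z)$, and that neighbor is outside $T$. Let
$$R=\{y\in S\setminus N[z]:d(y)\ge2\}.$$
A node of $R$ is not adjacent to $z$, to a node of $S\cap N(z)$, or to a leaf in $S\setminus N[z]$. Thus no edge joins $R$ to $S\setminus R$.

Each $y\in R$ has $\Delta_y\ne0$ and degree at least two in $G-z$. Induction and Lemma 6, applied to the smaller pair, give $\Delta_y>0$. By Lemma 5, $R$ is empty.

*Step 2: every $u\in S\cap N(z)$ is a leaf.* Suppose that $u$ has a neighbor $s\ne z$. By (C1), $s\notin T$, so $s$ has a second neighbor $u'\in S$. The girth assumption gives $s\notin N(z)$ and $u'\notin N[z]$. This contradicts Step 1 applied to $u'$.

*Step 3: conclusion.* Let $\Delta_v\ne0$ and $d(v)\ge2$. By Steps 1 and 2, $S\setminus\{z\}$ consists of leaves. So $x_v=0$, and (6) gives $(\Omega x)_v=0$.

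If $v\in N(z)$, the term $\Omega_{vz}x_z$ must be canceled. So $v$ has a neighbor $t\in S\setminus\{z\}$. This node is a leaf, and it is exhausted by Lemma 5 with $R=\{t\}$.

If $v\notin N(z)$, induction gives an exhausted node $t$ whose only neighbor in $G-z$ is $v$. For an exhausted node, (6) reads $(\Omega x)_t=\Omega_{tt}x_t$. Hence $\Omega_{tv}x_v+\Omega_{tz}x_z=0$, so $\Omega_{tz}=0$. Thus $t$ is a leaf of $G$.

**Case 2: all $\Delta_v\ne0$, and $G$ has a leaf.**

By equality in (8), $H$ has a leaf $w$. Let $t$ be its neighbor in $H$. By (7), $t\in S_w$ and $|T_w|=2$. Lemma 4 shows that every node of $S_w$ is a leaf of $G$. The neighbor $b$ of $t$ in $G$ is not a leaf, since $G$ is connected and $n\ge3$. So $b\notin S_w$, and $t$ is exhausted by Lemma 5. This proves the claim for $v=b$.

Now apply Lemma 6. The pair $(\tilde\Sigma,\Sigma')$ agrees at $t$ and $b$, so Case 1 applies to it. Every $v\ne b$ with $d(v)\ge2$ is therefore adjacent, in the new graph, to a leaf $s$ that is exhausted for the new pair. Necessarily $s\notin\{t,b\}$. So $s$ is a leaf of $G$ attached to $v$. By the last part of Lemma 6, it is exhausted for the original pair.

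**Case 3: all $\Delta_v\ne0$, and $G$ has minimum degree $k\ge2$.**

We show that this case cannot occur. Let $Y=\{w:d'(w)=k\}$. By equality in (8), $Y$ has the same size as the nonempty set $\{v:d(v)=k\}$.

Let $w\in Y$. Since $|T_w|=k+1$, every node of $S_w$ has degree $k$ in $G$ and is a center of $x^w$. By (7), $N'(w)\subseteq S_w$. Two distinct nodes $y,y'\in N'(w)$ cannot both lie in $N(w)$, because the path $y,w,y'$ would violate (C1). As $k\ge2$, the set
$$R_w=N'(w)\setminus N(w)$$
is nonempty. Applying (C2) at a center in $R_w$ gives $w\in S_w$. Thus $S_w=T_w$, $d(w)=k$, and $w$ is a center. Comparing sizes, we get $Y=\{v:d(v)=k\}$. Hence $R_w\subseteq Y$.

By (C2) at the center $w$, no edge joins $R_w$ to $S_w\setminus R_w\subseteq N[w]$. Lemma 5 shows that $R_w$ contains a node where $\Delta$ is negative. This holds for every $w\in Y$. Using it twice, we find $w\in Y$ and $y\in R_w$ with
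$$\Delta_w<0,\qquad\Delta_y<0 .$$

Let $u$ be the unique common neighbor of $w$ and $y$ in $G$. Apply (C2) to $x^w$ at the center $w$, and to $x^y$ at the center $y$. This gives
$$\Omega_{uw}P_{ww}+\Omega_{uy}P_{yw}=0,\qquad \Omega_{uw}P_{wy}+\Omega_{uy}P_{yy}=0 .$$
So $P_{JJ}$ is singular for $J=\{w,y\}$. On the other hand,
$$P_{JJ}=(-\Delta_{JJ})\big((-\Delta_{JJ})^{-1}+\Omega'_{JJ}\big)$$
is a product of two positive definite matrices. This is a contradiction. ∎

### C.3 Completing the proof

Suppose $|E(H)|=|E(G)|$. Let $b_1,\dots,b_m$ be the nodes of degree at least two where $\Delta$ is nonzero. By Proposition 1, each $b_i$ is adjacent to an exhausted leaf $t_i$. The pairs $\{t_i,b_i\}$ are disjoint.

Apply Lemma 6 to these pairs in turn. Its last part ensures that the later leaves stay exhausted. We obtain $\tilde\Sigma\succ0$, with inverse $\tilde\Omega$, whose graph $\tilde G\in\mathcal T_G$ is $G$ with each pair interchanged. The diagonal matrix $\Sigma'-\tilde\Sigma$ is nonzero exactly on a set $W$ of nodes that have degree at most one in $\tilde G$. By the Woodbury identity,
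$$\Omega'=\tilde\Omega-\tilde\Omega_{VW}\big(\Delta_{WW}^{-1}+\tilde\Omega_{WW}\big)^{-1}\tilde\Omega_{WV}.$$
The middle inverse exists because $\Sigma'$ is invertible. It is block diagonal. Each block is either a single node of degree at most one or a two-node component of $\tilde G$. The correction is therefore supported on $\tilde G$. So $H\subseteq\tilde G$, and the edge count gives $H=\tilde G\in\mathcal T_G$.

If $H\in\mathcal T_G$, then $H$ is isomorphic to $G$ and has girth at least five. If $H$ has girth at least five, part (a) applied in both directions gives $|E(H)|=|E(G)|$. This proves (b).

Every $b_i$ is a leaf of $H$. Hence $\Delta$ vanishes at each node that has degree at least two in both graphs, which proves (c). ∎
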